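# Twice differentiability of the value function under binding constraints: an exact criterion for generic concave continuous-time models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted infinite-horizon problems in continuous time with $n$ state variables, a smooth strongly concave payoff, and a compact technology defined by smooth concave constraints. The constraints satisfy linear independence conditions, and may start and stop binding along optimal paths. For each such technology, each discount rate and a residual set of payoffs, we give a necessary and sufficient condition for the value function to be $C^2$ throughout an invariant region in the interior of the state space. The condition always holds if at most one constraint binds at a time, or if the constraints bound gross investment. At an asymptotically stable stationary point in the interior of the state space, a rank test decides a dichotomy for these payoffs: either the value function is not differentiable at that point, or it is locally $C^{2,1/n}$ on the whole basin of attraction. Both alternatives occur robustly, and the exponent $1/n$ cannot be improved.

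## 1. Introduction

In this paper we ask how much smoothness the value function of a concave dynamic model loses when constraints bind. We find that in continuous time, starting and ceasing to bind does not by itself destroy second derivatives, at least for generic payoffs.

Second derivatives matter for several reasons. They are required in the classical derivation of the maximum principle from Bellman's equation [1]. They also determine the slope of the policy function, and hence comparative dynamics and local approximations.

For interior solutions the theory is well developed. Benveniste and Scheinkman [2] proved that the value function $V$ is $C^1$, and Montrucchio [3] obtained Lipschitz policies under strong concavity. Santos established $C^2$ smoothness in discrete time [4] and treated continuous time in [5]. Araujo [6] showed that one more derivative cannot be expected.

For boundary solutions, Goebel [7] studies first derivatives over a finite horizon, and Rincón-Zapatero and Santos [8,9] over an infinite one. Our starting point is [9]. It proves that $V$ is differentiable if the state remains interior, the saturated constraints are linearly independent, and an asymptotic condition holds along the optimal path.

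Second-order results with binding constraints come from sensitivity analysis [10,11]. These concern a finite horizon and a neighborhood of one solution with finitely many nontangential junctions. That hypothesis cannot be imposed on all initial states, because tangential junctions survive perturbations of the payoff when $n\ge2$ (Section 3.6.1).

We prove two theorems. Both assume smooth data, strong concavity, a compact technology, and linear independence of the saturated constraints, both in the controls and, at rest, in the states. Both hold for a residual set of payoffs, with the technology and the discount rate $\delta$ held fixed.

* **Theorem 3.1.** On an invariant open region whose optimal paths stay away from its boundary, $V$ is $C^2$ if and only if $DV$ is locally Lipschitz. This happens if and only if the homogeneous pricing equation has no nonzero solution of size $O(e^{\delta t/2})$ along any optimal path. The conclusion covers every state of the region, and optimal paths need not converge.
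* **Theorem 3.2.** Let $x^*$ be an asymptotically stable stationary point in the interior of the state space. If $V$ is differentiable at the single point $x^*$, then it is locally $C^{2,1/n}$ on the entire basin. Differentiability at $x^*$ is equivalent to a rank condition on the constraints saturated there.

The main step is to show that, generically, no multiplier vanishes to order greater than $n$ along any optimal path in a region where $DV$ is Lipschitz. Thom's transversality theorem does not apply directly. The graph of $DV$ is only Lipschitz, and it moves with the payoff in a way that depends on the whole future. We use perturbations that change one multiplier by much more than they move this graph.

Several ideas are borrowed.

* Monotonicity of the discounted Hamiltonian system is used as in Rockafellar [12], and the role of the rate $\delta/2$ is familiar from [4,12].
* Our bubbles are the abnormal extremals of control theory. Chitour, Jean and Trélat [13] study their generic properties for control-affine systems without inequality constraints.
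* The rank condition is a form of Hautus's test [14], and the rescaling in Proposition 3.1 is in the spirit of Mañé [15].
* Bounds on the number of switches are known for analytic systems [16,17]. We need a version for smooth data, and prove it in the Appendix.
* Fractional powers at tangencies are known from piecewise smooth dynamics [18].

Section 2 describes the model. Section 3 proves the two theorems and gives counterexamples. Section 4 concerns the policy function, Section 5 contains applications, and Section 6 concludes.

## 2. The dynamic optimization problem

### 2.1. Technology and payoffs

Fix $\delta>0$, a compact convex set $X\subset\mathbb R^n$ with nonempty interior, an open convex set $O\subset\mathbb R^{2n}$, and concave functions $g^1,\dots,g^m\in C^\infty(O)$. Let
$$\Omega=\{(x,u)\in O:\ x\in X,\ g^i(x,u)\ge0\text{ for all }i\}.$$
We write $D_1g$ and $D_2g$ for the Jacobians in $x$ and $u$, and $g_\sigma=(g^i)_{i\in\sigma}$. A Lipschitz path $x:[0,\infty)\to X$ is *feasible* if $(x,\dot x)\in\Omega$ a.e.

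**(A1)** $\Omega$ is compact, and a feasible path starts from every point of $X$.

**(A2)** The payoff $\ell$ belongs to $\mathcal P=\{\ell\in C^\infty(O): D^2\ell\text{ is negative definite on }\Omega\}$.

The set $\mathcal P$ is open in the separable Fréchet space $C^\infty(O)$. A subset is *residual* if its complement is a countable union of nowhere dense sets. Residual sets are dense. The value function is
$$V(a)=\max\Big\{\int_0^\infty e^{-\delta t}\ell(x,\dot x)\,dt:\ x\text{ feasible},\ x(0)=a\Big\}.\tag{1}$$
By weak compactness and strict concavity there is a unique optimal path $x_a$. The function $V$ is bounded and concave, and depends continuously on $\ell$ in the supremum norm. Its superdifferential is denoted by $\partial V$.

Choose $c>0$ with $D^2\ell\le-cI$ on $\Omega$, and put $\|y\|^2=\int_0^\infty e^{-\delta t}(|y|^2+|\dot y|^2)\,dt$. Averaging two optimal paths gives
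$$\tfrac c4\|x_a-x_b\|^2\le 2V\big(\tfrac{a+b}2\big)-V(a)-V(b).\tag{2}$$
The same argument, applied to nearly optimal paths, shows that $x_a$ depends continuously on $(a,\ell)\in\operatorname{int}X\times\mathcal P$, locally uniformly in time.

### 2.2. Regularity conditions

**(LI)** At every point of $\Omega$, the vectors $D_2g^i$ of the saturated constraints are linearly independent.

**(LS)** At every $(x,0)\in\Omega$ with $x\in\operatorname{int}X$, the vectors $D_1g^i$ of the saturated constraints are linearly independent.

Assumptions (A1), (A2) and (LI) are in force throughout. Assumption (LS) is used only for genericity. For bounds on gross investment, it holds if depreciation rates are positive.

A compact set $K\subset\operatorname{int}X$ is *invariant* if optimal paths starting in $K$ remain in $K$. We work on regions with the following property.

**(IS)** $U\subset\operatorname{int}X$ is open, and every compact subset of $U$ lies in an invariant compact subset of $U$.

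A *bubble* along an optimal path $x$ is a locally Lipschitz function $p:[0,\infty)\to\mathbb R^n$ with $p(0)\ne0$ such that, for some measurable $\mu$ and almost all $t$,
$$p+D_2g^\top\mu=0,\qquad \dot p=\delta p-D_1g^\top\mu,\qquad \mu_i=0\ \text{ if }g^i>0.\tag{3}$$
Here $g$ and its derivatives are evaluated at $(x,\dot x)$. These are the equations for shadow prices with the payoff deleted. By (LI) and compactness, $|\mu|\le C|p|$. Hence $|\dot p|\le C|p|$, and a bubble never vanishes. We call it *slow* if $\sup_t e^{-\delta t/2}|p(t)|<\infty$.

**(SB)** No optimal path starting in $U$ carries a slow bubble.

A path along which all constraints are slack during some interval carries no bubble at all. Lemma 3.2 gives conditions on the technology that imply (SB).

## 3. Results

### 3.1. Mathematical preliminaries

For $z=(x,q)\in X\times\mathbb R^n$ let
$$H(z)=\max\{\ell(x,u)+q\cdot u:(x,u)\in\Omega\},$$
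and put $L=\ell+\lambda\cdot g$. The maximizer $u(z)$ and its multiplier $\lambda(z)$ form the unique solution of
$$D_2L+q=0,\qquad \lambda\ge0,\qquad g\ge0,\qquad\lambda\cdot g=0.\tag{4}$$
By uniqueness, compactness and (LI), they are continuous in $(z,\ell)$. The Hamiltonian system is
$$\dot z=F(z):=\big(u(z),\ \delta q-D_1L(x,u(z),\lambda(z))\big).\tag{5}$$

For $\sigma\subset\{1,\dots,m\}$, the *regime* $C_\sigma$ is the closed set of $z$ at which $(u(z),\lambda(z))$ solves
$$D_2L+q=0,\qquad g^i=0\ \ (i\in\sigma),\qquad\lambda_i=0\ \ (i\notin\sigma).\tag{6}$$
At such points the Jacobian of (6) in $(u,\lambda)$ is invertible, by (LI) and $D_{22}L<0$. Near each point of $C_\sigma$, the implicit function theorem therefore gives a smooth solution $(u^\sigma,\lambda^\sigma)$ of (6) that agrees with $(u,\lambda)$ on $C_\sigma$. Substituting it in (5) gives a smooth vector field $F^\sigma$. As continuous selections of finitely many smooth maps, $u$, $\lambda$ and $F$ are locally Lipschitz on $\operatorname{int}X\times\mathbb R^n$.

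Call $z\in\operatorname{int}X\times\mathbb R^n$ *strict* if every saturated constraint has a positive multiplier. A strict point belongs to exactly one regime and is interior to it. Near such a point $H$ is smooth and $F=(H_q,\delta q-H_x)$. With $\omega((\xi,p),(\xi',p'))=p\cdot\xi'-p'\cdot\xi$, the matrix $A=DF(z)$ thus satisfies
$$\omega(A\zeta,\zeta')+\omega(\zeta,A\zeta')=\delta\,\omega(\zeta,\zeta').\tag{7}$$
Suppose also that $\mu$ is supported on the saturated constraints and $p=-D_2g^\top\mu$. Then $(u,\lambda+\varepsilon\mu)$ solves (4) at $(x,q+\varepsilon p)$ for small $\varepsilon$, so
$$A(0,p)=(0,\ \delta p-D_1g^\top\mu).\tag{8}$$

If $(x,q)$ solves (5) and $y$ is feasible, strong concavity of $L$ gives
$$e^{-\delta t}\Big[\ell(y,\dot y)-\ell(x,\dot x)+\tfrac c2\big(|y-x|^2+|\dot y-\dot x|^2\big)\Big]\le-\frac d{dt}\big[e^{-\delta t}q\cdot(y-x)\big].\tag{9}$$
Consequently, for a bounded solution on $[0,\infty)$, the path $x$ is optimal and $q(t)\in\partial V(x(t))$. For two solutions with difference $(\Delta x,\Delta q)$, put $\phi=-\Delta q\cdot\Delta x$. Adding the two versions of (9) gives
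$$\dot\phi\le\delta\phi-c\big(|\Delta x|^2+|\Delta\dot x|^2\big).\tag{10}$$

The next lemma is standard; compare [9, Lemma 3.3].

**Lemma 3.1.** *Suppose an optimal path $x$ stays in $\operatorname{int}X$ on $[0,T]$, or on $[0,\infty)$. Then on that interval there is a solution $(x,q)$ of (5) with $q(t)\in\partial V(x(t))$. We call it a price path.*

*Proof.* Let $T<\infty$. Let $W(b)$ be the largest payoff on $[0,T]$ among feasible arcs from $x(0)$ to $b$. Then $W$ is concave, $x(T)$ maximizes $W+e^{-\delta T}V$, and $V$ is continuous at $x(T)$. By the sum rule [19, Theorem 23.8], there is $q_T\in\partial V(x(T))$ such that $x$ is optimal for the terminal payoff $e^{-\delta T}q_T\cdot x(T)$.

In this problem the end point is free and the state constraint is inactive. The maximum principle for mixed constraints satisfying (LI) [20] gives an absolutely continuous $q$ and a bounded $\lambda$ with $q(T)=q_T$, such that (4) and $\dot q=\delta q-D_1L$ hold a.e. with $u=\dot x$. This is (5). Integrating (9) over $[t,T]$ shows that $q(t)\in\partial V(x(t))$. For the half-line, let $T\to\infty$ and use the Arzelà–Ascoli theorem. □

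On any open set where $V$ is differentiable, optimal paths therefore follow the policy $h(x)=u(x,DV(x))$.

### 3.2. Bubbles and Lipschitz continuity of shadow prices

**Proposition 3.1.** *Under (IS) and (SB), $V$ is differentiable on $U$ and $DV$ is locally Lipschitz.*

*Proof.* Let $K\subset U$ be compact and invariant. Price paths starting over $K$ stay in the compact set $Z=\{(x,q):x\in K,\ q\in\partial V(x)\}$, on which $u,\lambda,F$ are Lipschitz. It suffices to find $M$ with $|\Delta q(0)|\le M|\Delta x(0)|$ for all pairs of such paths. Indeed, $\partial V$ then has a locally Lipschitz selection, which must be the gradient.

Suppose instead that pairs $z_k,z_k'$ satisfy $|\Delta x_k(0)|<|\Delta q_k(0)|/k$. Let $t_k$ maximize $e^{-\delta t/2}|\Delta z_k(t)|$, and put $d_k=|\Delta z_k(t_k)|$. By (10),
$$c\|\Delta x_k\|^2\le|\Delta z_k(0)|^2/k\le e^{-\delta t_k}d_k^2/k .$$
Define
$$(\xi_k,p_k,\mu_k)(t)=d_k^{-1}(\Delta x_k,\Delta q_k,\Delta\lambda_k)(t_k+t).$$
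Then $\|\xi_k\|^2\le1/(ck)$, so $\xi_k\to0$ locally uniformly. Also $|(\xi_k,p_k)(t)|\le e^{\delta t/2}$, with equality at $t=0$. The functions $\mu_k$ and $\dot p_k$ are bounded on bounded intervals, uniformly in $k$.

Along a subsequence, $p_k\to p$ locally uniformly and $\mu_k\to\mu$ weakly in $L^2_{\rm loc}$. We have $|p(0)|=1$ and $|p(t)|\le e^{\delta t/2}$. We may also assume that both shifted price paths converge locally uniformly to solutions in $Z$. Since $d_k$ is bounded, the limits have the same first component $x$, which is an optimal path in $K$. By (5), both velocities converge locally uniformly to $\dot x$. Hence $\mu_i=0$ wherever $g^i(x,\dot x)>0$.

Subtracting the equations for the two paths gives
$$p_k+D_2g^\top\mu_k=O(|\xi_k|+|\dot\xi_k|),\qquad \dot p_k-\delta p_k+D_1g^\top\mu_k=O(|\xi_k|+|\dot\xi_k|),$$
with $Dg$ evaluated along the first shifted path. In the limit we obtain (3). So $p$ is a slow bubble, contrary to (SB). □

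**Lemma 3.2.** *An optimal path in $\operatorname{int}X$ carries no slow bubble in either of the following cases.*

1. *At most one constraint is saturated at each date.*
2. *There is $\gamma<\delta/2$ such that at each point of $\Omega$ some matrix $G$ satisfies $\xi\cdot G\xi\le\gamma|\xi|^2$ for all $\xi$, and $D_1g^i+D_2g^iG=0$ for all saturated $i$.*

*Proof.* Let $p$ be a slow bubble. In case 2, $\dot p=\delta p-G^\top p$. Thus $|p(t)|\ge e^{(\delta-\gamma)t}|p(0)|$, which is impossible.

In case 1, $p$ never vanishes and $\dot x$ is continuous, so some constraint is saturated at every date. By connectedness it is always the same constraint $i$. By (3), $\mu_i$ can be taken continuous and nowhere zero. Changing the sign of $p$ if necessary, assume $\mu_i>0$. For every feasible $y$, concavity of $g^i$ gives
$$\frac d{dt}\big[e^{-\delta t}p\cdot(y-x)\big]=-e^{-\delta t}\mu_i\,Dg^i\cdot(y-x,\dot y-\dot x)\le0 .$$
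Since $e^{-\delta t}p\to0$, we get $p(0)\cdot(y(0)-x(0))\ge0$. By (A1), $y(0)$ can be any point of $X$. This contradicts $x(0)\in\operatorname{int}X$. □

### 3.3. Second derivatives across changes of regime

Write $(F^\sigma)^kf$ for the $k$th derivative of a function $f$ along the field $F^\sigma$. We say that $z\in\operatorname{int}X\times\mathbb R^n$ has *order at most $N$* if
$$\big((F^\sigma)^k\lambda_i^\sigma(z)\big)_{k=0}^N\ne0\qquad\text{whenever } z\in C_\sigma\text{ and }i\in\sigma .$$
Such points form an open set. Strict points have order zero. The following lemma is proved in the Appendix.

**Lemma 3.3.** *Let $Z$ be a compact set of points of order at most $N$, where $N\ge1$. There is $C$ such that every solution $z:[0,1]\to Z$ of (5) is strict at all but at most $C$ dates, and*
$$\operatorname{meas}\{t:\ 0<\lambda_i(z(t))\le\varepsilon\text{ for some }i\}\le C\varepsilon^{1/N}\qquad\text{for all }\varepsilon>0.$$

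**Proposition 3.2.** *Assume (IS). Suppose that $DV$ exists and is locally Lipschitz on $U$, and that every point $(x,DV(x))$ with $x\in U$ has finite order. Then $V\in C^2(U)$ and (SB) holds.*

*Moreover, let $B\subset U$ be a closed ball. Let $N\ge1$ bound the order over an invariant compact set $K$ with $B\subset K\subset U$. There is $\chi<\delta/2$ such that*
$$|x_a(t)-x_b(t)|\le Ce^{\chi t}|a-b|\qquad(a,b\in B,\ t\ge0).\tag{11}$$
*For any such $\chi$, the Hessian $D^2V$ is Hölder continuous on $B$ with every exponent $\alpha\in(0,1/N]$ that satisfies $(2+\alpha)\chi<\delta$.*

*Proof.* Let $M$ be a Lipschitz constant of $DV$ on $K$, let $Z$ be the graph of $DV$ over $K$, and let $z_a$ be the price path from $a$.

*Step 1: separation of paths.* In (10) we have $0\le\phi\le M|\Delta x|^2$. Therefore $\phi(t)\le Me^{(\delta-c/M)t}|a-b|^2$. Integrating (10) over $[t,t+1]$ bounds the integral of $|\Delta x|^2+|\Delta\dot x|^2$ there by $C\phi(t)$. Hence $|\Delta x(t)|^2\le C\phi(t)$, and (11) holds with $\chi=(\delta-c/M)/2$.

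From now on, $\chi<\delta/2$ is any rate for which (11) holds. The same bound holds for $z_a-z_b$.

*Step 2: existence of the Hessian.* By Lemma 3.3, $A_a(t)=DF(z_a(t))$ is defined for almost all $t$. It is bounded uniformly in $a$ and $t$. Let $E_a$ be the space of solutions of $\dot\zeta=A_a\zeta$ that are $O(e^{\chi t})$.

For $a\in\operatorname{int}B$ and $v\in\mathbb R^n$, the quotients $(z_{a+\varepsilon v}-z_a)/\varepsilon$ are bounded by $C|v|e^{\chi t}$ and are locally equi-Lipschitz in $t$. By dominated convergence in the integral form of (5), every limit point as $\varepsilon\to0$ belongs to $E_a$. Its first component at $t=0$ is $v$.

By (7), $e^{-\delta t}\omega(\zeta,\zeta')$ is constant for $\zeta,\zeta'\in E_a$. The constant is zero because $2\chi<\delta$. So the initial values of $E_a$ form an isotropic subspace, which has dimension at most $n$. This subspace projects onto $\mathbb R^n$, and hence is the graph of a symmetric matrix $S_a$.

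It follows that the directional derivative of $DV$ at $a$ in the direction $v$ exists and equals $S_av$. Since $DV$ is Lipschitz, it is differentiable at $a$.

*Step 3: continuity of the Hessian.* Let $\zeta_a\in E_a$ and $\zeta_b\in E_b$ start at $(v,S_av)$ and $(w,S_bw)$, with $|v|=|w|=1$. At $t=0$ we have $\omega(\zeta_a,\zeta_b)=w\cdot(S_a-S_b)v$. By (7),
$$\frac d{dt}\big[e^{-\delta t}\omega(\zeta_a,\zeta_b)\big]=e^{-\delta t}\omega\big(\zeta_a,(A_b-A_a)\zeta_b\big).$$
Using the bounds from Step 2, we obtain
$$|S_a-S_b|\le C\int_0^\infty e^{-(\delta-2\chi)t}|A_a-A_b|\,dt.\tag{12}$$

On $[k,k+1]$ the two price paths are within $\varepsilon_k=Ce^{\chi k}|a-b|$ of each other. Consider a date at which both are strict. If they lie in the same regime, then $|A_a-A_b|\le C\varepsilon_k$. Otherwise some multiplier is positive on one path and zero on the other, so its positive value is at most $C\varepsilon_k$. Lemma 3.3 gives
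$$\int_k^{k+1}|A_a-A_b|\,dt\le C\min\{1,\varepsilon_k^{1/N}\}\le C\varepsilon_k^\alpha .$$
Thus $|S_a-S_b|\le C|a-b|^\alpha\sum_ke^{-(\delta-(2+\alpha)\chi)k}$. The series converges for the stated exponents, and such exponents exist because $\chi<\delta/2$. As $B$ was arbitrary, $V\in C^2(U)$.

*Step 4: condition (SB).* Let $p$ be a slow bubble along $x_a$. By (8), $(0,p)$ solves $\dot\zeta=A_a\zeta$. For each $\zeta\in E_a$, the constant $e^{-\delta t}\omega((0,p),\zeta)$ tends to zero. Hence $p(0)\cdot v=0$ for all $v$, a contradiction. □

### 3.4. Twice differentiability for generic payoffs

**Proposition 3.3.** *Assume (LS). There is a residual set $\mathcal R\subset\mathcal P$ such that, for $\ell\in\mathcal R$:*

1. *every zero of $F$ in $\operatorname{int}X\times\mathbb R^n$ is strict;*
2. *if $DV$ exists and is Lipschitz near $x\in\operatorname{int}X$, then $(x,DV(x))$ has order at most $n$.*

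*Proof.* *Step 1: zeros of $F$.* The payoffs having a nonstrict zero in a given compact subset of $\operatorname{int}X\times\mathbb R^n$ form a closed set. To see that it has empty interior, replace $\ell$ by $\ell+b\cdot x$. At a nonstrict zero, let $\sigma$ be the set of saturated constraints, and let $i\in\sigma$ have $\lambda_i=0$. Then $g_\sigma(x,0)=0$ and
$$-b=\Big[D_1\ell+\delta D_2\ell+\sum_{j\in\sigma\setminus\{i\}}\lambda_j(D_1g^j+\delta D_2g^j)\Big](x,0).$$
By (LS), $x$ lies in a manifold of dimension $n-|\sigma|$. So $b$ lies in a smooth image of a manifold of dimension $n-1$, which is a null set. Hence property 1 holds on a residual set $\mathcal R_0$.

*Step 2: localization.* Let $B$ be an open ball with rational center and radius, and with closure in $\operatorname{int}X$. Let $M$ be a positive integer. The payoffs for which $V$ has an $M$-Lipschitz gradient on $B$ form a closed set, whose boundary is nowhere dense. We discard these countably many boundaries and work in the interior $\mathcal O$ of one such set. On $\mathcal O\times B$, the maps $DV_\ell(x)$ and $h_\ell(x)$ are jointly continuous.

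Fix $\sigma$ and $i\in\sigma$. Call $(\ell,x)\in\mathcal O\times B$ *bad* if $z=(x,DV_\ell(x))$ lies in $C_\sigma$ and $(F^\sigma)^k\lambda^\sigma_i(z)=0$ for $0\le k\le n$. This is a closed condition.

We claim that every $(\ell_0,x_0)\in(\mathcal O\cap\mathcal R_0)\times B$ has a neighborhood $\mathcal N\times B_0$, with $\mathcal N$ open and $B_0$ compact, such that
$$\mathcal B=\{\ell\in\mathcal N:\ (\ell,x)\text{ is bad for some }x\in B_0\}$$
is nowhere dense. Countably many such neighborhoods cover $(\mathcal O\cap\mathcal R_0)\times B$, so the claim proves the proposition. Since $\mathcal B$ is closed in $\mathcal N$, we only need to show that it has empty interior.

We may suppose that $(\ell_0,x_0)$ is bad. Let $z_0=(x_0,DV_{\ell_0}(x_0))$ and $u_0=h_{\ell_0}(x_0)$. Then $g^i(x_0,u_0)=0$ and $\lambda_i(z_0)=0$. If $u_0=0$, the Lipschitz equation $\dot x=h_{\ell_0}(x)$ would keep the optimal path at $x_0$, and $z_0$ would be a nonstrict zero of $F$. Hence $u_0\neq0$.

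*Step 3: the perturbation.* For $\theta\in\mathbb R^{n+1}$ put
$$\tau(x)=\frac{u_0\cdot(x-x_0)}{|u_0|^2},\qquad\psi_\theta=\sum_{j=0}^n\theta_j\frac{\tau^j}{j!},\qquad f_\theta(x,u)=\rho\Big(\frac{x-x_0}r\Big)\psi_\theta(x)\,g^i(x,u).$$
Here $\rho$ is a smooth cutoff supported in the unit ball and equal to one on the ball of radius $1/2$. The small radius $r$ will be fixed in Step 5. Constants denoted by $C$ do not depend on it.

For $\ell$ near $\ell_0$, the solution of (6) is defined on a fixed ball $Q$ about $z_0$. It depends continuously on $\ell$, together with all its derivatives. Define a vector $\Lambda$ and a matrix $\Gamma$ by
$$\Lambda_k=(F^\sigma)^k\lambda_i^\sigma,\qquad \Gamma_{kj}=(F^\sigma)^k(\tau^j/j!),\qquad 0\le j,k\le n .$$
At $(\ell_0,z_0)$ we have $\tau=0$ and $F^\sigma\tau=1$, so $\Gamma$ is triangular with unit diagonal. After shrinking $Q$, the map $\Theta_\ell=\Gamma^{-1}\Lambda$ is Lipschitz on $Q$, uniformly for $\ell$ in a neighborhood $\mathcal N_0$ of $\ell_0$. We may also use one constant $c$ on $\mathcal N_0$.

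Fix a closed ball $B_1\subset B$ about $x_0$ on which $u_0\cdot h_{\ell_0}\ge\frac34|u_0|^2$. Given $r$, let $B_0$ be the closed ball of radius $r/4$ about $x_0$. Take a convex open neighborhood $\mathcal N\subset\mathcal N_0\cap\mathcal O$ of $\ell_0$ such that, for all $\ell\in\mathcal N$,

* $|h_\ell-h_{\ell_0}|\le r$ on $B_1$, and
* the graph of $DV_\ell$ over $B_0$ lies in $Q$.

*Step 4: shadow prices move little.* We show that if $\ell$ and $\ell+f_\theta$ belong to $\mathcal N$, then
$$|DV_{\ell+f_\theta}-DV_\ell|\le C\sqrt r\,|\theta|\quad\text{on }B.\tag{13}$$

Consider an optimal path for any payoff in $\mathcal N$. While $|x-x_0|\le r$, we have $|\dot x-u_0|\le Cr$ and hence $|g^i(x,\dot x)|\le Cr$. This offsets the derivative of the cutoff, so $|Df_\theta(x,\dot x)|\le C|\theta|$.

Speeds are bounded. After any such date, the path therefore stays in $B_1$ for a fixed length of time, during which $\tau$ increases at rate at least $1/2$. So it spends at most $Cr$ of each unit time interval within distance $r$ of $x_0$. It follows that
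$$\int_0^\infty e^{-\delta t}|Df_\theta(x,\dot x)|^2dt\le Cr|\theta|^2 .$$

For $s\in[0,1]$, let $I_s(a)$ be the discounted integral of $f_\theta$ along the optimal path from $a$ for the payoff $\ell+sf_\theta$. By (2), these paths satisfy $\|x_a-x_b\|\le(M/c)^{1/2}|a-b|$ on $B$. Taylor's formula and the Cauchy–Schwarz inequality give
$$|I_s(a)-I_s(b)|\le C\sqrt r\,|\theta||a-b|+O(|a-b|^2).$$
Subdividing the segment from $a$ to $b$ removes the last term.

The function $s\mapsto V_{\ell+sf_\theta}(a)$ is convex, and $I_s(a)$ is a subgradient. Therefore $V_{\ell+f_\theta}-V_\ell=\int_0^1I_s\,ds$, which proves (13).

*Step 5: counting dimensions.* Fix $\ell\in\mathcal N$, and restrict $\theta$ to a ball so small that $\ell+f_\theta\in\mathcal N$. Where $\rho=1$, equations (6) for $\ell+f_\theta$ are those for $\ell$ with $\lambda_i$ replaced by $\lambda_i+\psi_\theta(x)$. Thus the perturbation lowers $\lambda_i^\sigma$ by $\psi_\theta$ and leaves $u^\sigma$ unchanged. It also leaves $F^\sigma$ unchanged, because the extra term $g^iD\psi_\theta$ vanishes on solutions of (6).

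Consequently, if $(\ell+f_\theta,x)$ is bad and $x\in B_0$, then $\Lambda=\Gamma\theta$ at the corresponding point. That is,
$$\theta=\Theta_\ell\big(x,DV_{\ell+f_\theta}(x)\big).$$
For two such pairs $(\theta,x)$ and $(\theta',x')$, estimate (13) yields
$$|\theta-\theta'|\le C|x-x'|+C\sqrt r\,|\theta-\theta'|.$$
Fix $r$ with $C\sqrt r\le1/2$. The bad parameters then form a Lipschitz image of a subset of $\mathbb R^n$, so they have measure zero in $\mathbb R^{n+1}$. Hence $\ell$ is not interior to $\mathcal B$. □

**Theorem 3.1.** *Assume (A1), (LI) and (LS), and let $\ell$ belong to the residual set $\mathcal R\subset\mathcal P$. For every $U$ satisfying (IS), the following are equivalent:*

* *(a) condition (SB) holds;*
* *(b) $V$ has a locally Lipschitz gradient on $U$;*
* *(c) $V\in C^2(U)$.*

*In that case every closed ball $B\subset U$ admits a rate $\chi<\delta/2$ satisfying (11). For any such rate, $D^2V$ is Hölder continuous on $B$ with every exponent $\alpha\in(0,1/n]$ such that $(2+\alpha)\chi<\delta$.*

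*Proof.* Proposition 3.1 shows that (a) implies (b). Under (b), Proposition 3.3 allows us to apply Proposition 3.2 with $N=n$. This gives (a), (c) and the Hölder estimate. Finally, (c) implies (b). □

Together with Lemma 3.2, this gives a result with no asymptotic condition on prices.

**Corollary 3.1.** *Assume (A1), (LI) and (LS). Suppose that at most one constraint is saturated at each point of $\Omega$, or that condition 2 of Lemma 3.2 holds. Then for every $\ell\in\mathcal R$, the value function is $C^2$ on every $U$ satisfying (IS).*

### 3.5. Differentiability at stable stationary points

Let $x^*\in\operatorname{int}X$ be a point whose optimal path is constant. Suppose that it is *asymptotically stable*: optimal paths starting near $x^*$ remain near it and converge to it. Its *basin* $U$ consists of the states whose optimal paths stay in $\operatorname{int}X$ and converge to $x^*$.

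By continuity of $a\mapsto x_a$ and stability, $U$ is open and convergence is uniform on compact subsets. Hence $U$ satisfies (IS). Let $\sigma$ be the set of constraints saturated at $(x^*,0)$.

**Theorem 3.2.** *Assume (A1), (LI) and (LS). Let $\ell\in\mathcal R$, and let $x^*\in\operatorname{int}X$ be an asymptotically stable stationary point with basin $U$. The following are equivalent:*

* *(a) $V$ is differentiable at $x^*$;*
* *(b) $\operatorname{rank}\,[D_1g_\sigma(x^*,0)+\nu D_2g_\sigma(x^*,0)]=|\sigma|$ for every $\nu\in\mathbb C$ with $\operatorname{Re}\nu\ge\delta$;*
* *(c) $V\in C^2(U)$, and $D^2V$ is locally Hölder continuous with exponent $1/n$.*

*Proof.* Along the constant path, the conditions (4)–(5) are linear in $(q,\lambda)$. A limit of time averages of a price path is therefore a zero $z^*=(x^*,q^*)$ of $F$. It is strict by Proposition 3.3. Let $\lambda^*=\lambda(z^*)$.

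Call $\nu\in\mathbb C$ a *root* if the matrix in (b) has rank less than $|\sigma|$. Substitution shows that $\nu$ is a root exactly when (3), along the constant path, has a complex solution $e^{(\delta-\nu)t}(p_0,\mu_0)$ with $p_0\ne0$.

Solutions of (3) are determined by $p(0)$. They form a finite-dimensional space on which time shifts act as a continuous semigroup. The bounded solutions form an invariant subspace, and so do those of size $O(e^{\delta t/2})$. Taking eigenvectors, we see that along the constant path:

* a bounded bubble exists if and only if some root has $\operatorname{Re}\nu\ge\delta$;
* a slow bubble exists if and only if some root has $\operatorname{Re}\nu\ge\delta/2$.

*(a) implies (b).* Let $p$ be a bounded bubble. For small $\varepsilon$ we have $\lambda^*+\varepsilon\mu\ge0$, so $(x^*,q^*+\varepsilon p)$ is a bounded solution of (5). Then $q^*+\varepsilon p(0)\in\partial V(x^*)$, contradicting (a).

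*(b) implies (a).* If (a) fails, the gradients of $V$ have two different limits along sequences tending to $x^*$ [19, Theorem 25.6]. Along subsequences, the corresponding price paths converge to two price paths over $x^*$ with different initial prices. Their difference is a bounded bubble.

*(a) and (b) imply (c).* By (a) and stability, price paths from all states near $x^*$ remain near $z^*$ forever. The field $F$ is smooth there. Such orbits lie in a local center-stable manifold, whose dimension is the number of eigenvalues of $A=DF(z^*)$ with nonpositive real part [21]. This manifold projects onto a neighborhood of $x^*$, so there are at least $n$ such eigenvalues.

By (7), the spectrum of $A$ is invariant under $\nu\mapsto\delta-\nu$, with multiplicities. So the remaining $n$ eigenvalues have real part at least $\delta$, and none has real part in $(0,\delta)$. By (8), each root $\nu$ gives the eigenvalue $\delta-\nu$. Together with (b), this shows that no root has positive real part. The constant path therefore carries no slow bubble.

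Now suppose that $p$ is a slow bubble along some path in $U$. Its price path tends to $z^*$, so $(x,\dot x)\to(x^*,0)$. Choose $t_k\ge k$ at which $e^{-\delta t/2}|p(t)|$ is at least half its supremum over $[k,\infty)$. The functions $p(t_k+\cdot)/|p(t_k)|$ are bounded by $2e^{\delta t/2}$. As in Proposition 3.1, a subsequence converges to a slow bubble along the constant path. This is impossible, so (SB) holds. By Theorem 3.1, $V\in C^2(U)$.

The policy $h$ is now $C^1$ near $x^*$. By stability, the eigenvalues of $Dh(x^*)$ have nonpositive real parts. Given $\chi>0$, we can thus choose an inner product with $\langle\xi,Dh(x)\xi\rangle\le\chi\langle\xi,\xi\rangle$ on a ball about $x^*$. Paths from a compact subset of $U$ remain in this ball after a uniform time. Gronwall's inequality then gives (11) for every $\chi>0$, so we may take $\alpha=1/n$.

Finally, (c) implies (a). □

Condition (b) places no restriction on the constraints that bind during the transition. It is automatic when $|\sigma|\le1$, by Lemma 3.2.

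### 3.6. Some counterexamples

#### 3.6.1. The exponent $1/n$ is sharp on an open set of payoffs

Let $X$ be the ball of large radius $R$ about the origin, and let
$$g^1=1-\sum_ju_j,\qquad g^2=R^2-|u|^2,\qquad \ell_0=-\tfrac12\sum_{j=1}^n\big(u_j^2+j(j+\delta)x_j^2\big).$$
Assumptions (A1), (LI) and (LS) hold. Without constraints, system (5) is linear and hyperbolic, and its stable solutions have $x_j=a_je^{-jt}$. Along them $g^1=1+\sum_jja_je^{-jt}$. Choose $\bar a$ so that this equals $(1-e^{-t})^n$.

Let $\ell$ be close to $\ell_0$. By the stable manifold theorem, the unconstrained system has a smooth stable manifold $q=\pi(a)$ over the ball of radius $|\bar a|+1$. Its paths $y_a$ converge to a point $x^*$. They are close to those of $\ell_0$ uniformly in time, as are their velocities, and they are $C^k$-close in $(a,t)$ on bounded time intervals for any fixed $k$. For large $R$, they can violate only the first constraint.

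Let $W(a)$ be the payoff of $y_a$, and let $\gamma_a(t)=g^1(y_a,\dot y_a)$. Inequality (9), with the first constraint omitted, shows that $DW=\pi$, so $W$ is smooth. It also shows that $V(a)=W(a)$ if $\gamma_a\ge0$, and that in general
$$W(a)-V(a)\ge\frac c2\|x_a-y_a\|^2\ge\frac c{2n}\int_0^\infty e^{-\delta t}\min\{\gamma_a,0\}^2dt .\tag{14}$$

For $\ell_0$, the map $a\mapsto(\gamma_a^{(k)}(0))_{k=0}^{n-1}$ vanishes at $\bar a$ and has an invertible Jacobian of Vandermonde type. For $\ell$ near $\ell_0$ there is therefore a smooth curve $a(\varepsilon)$ near $\bar a$ on which this map equals $(-\varepsilon,0,\dots,0)$. For a fixed small $t_0$,
$$t^n/2\le\gamma_{a(\varepsilon)}(t)+\varepsilon\le2t^n\quad\text{on }[0,t_0],$$
and $\gamma_{a(\varepsilon)}>0$ afterwards.

Thus $(W-V)(a(\varepsilon))$ vanishes for $\varepsilon\le0$. By (14), it is at least a positive multiple of $\varepsilon^{2+1/n}$ for small $\varepsilon>0$. The point $x^*$ is asymptotically stable, no constraint binds there, and $a(0)$ lies in its basin. Yet near $a(0)$ the function $V$ is not $C^{2,\alpha}$ for any $\alpha>1/n$. When $n=1$, it is not $C^3$.

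#### 3.6.2. A robust kink at a stable stationary point

Let $n=2$, $\kappa>\delta$, and
$$G=\begin{pmatrix}\kappa&-1\\1&\kappa\end{pmatrix},\qquad w=u-Gx .$$
Impose $0\le w_j\le1$ for $j=1,2$. Let $X$ be the set of points $-\int_0^\infty e^{-Gt}w(t)\,dt$, with $w$ measurable and valued in $[0,1]^2$. This set is compact and convex, and a feasible path starts from each of its points. Since $e^{-Gt}$ rotates, its support function is positive in every direction, so $0\in\operatorname{int}X$. Conditions (LI) and (LS) hold.

Let $\ell$ be close to $-\frac12(|x|^2+|u|^2)-w_1-w_2$. Since $\delta I-G$ is invertible, $F$ has a zero $(0,q^*)$ at which the two lower bounds have multipliers close to one. Equation (3) becomes
$$\dot p=(\delta I-G^\top)p,\qquad\mu=-p,$$
so $|p(t)|=e^{(\delta-\kappa)t}|p(0)|$. If $|p(0)|\le1/2$, then $(0,q^*+p)$ is a bounded solution of (5). Hence $\partial V(0)$ contains the disc of radius $1/2$ about $q^*$.

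Every price path over the constant path has the form $q^*+p$, with $p(0)$ in a bounded set. Choose $T$ so that all of them satisfy $|q(T)-q^*|<1/4$. By compactness, price paths from all $a$ near $0$ then have
$$q(T)\in\operatorname{int}\partial V(0)\cap\partial V(x_a(T)).$$
Monotonicity of $\partial V$ forces $x_a(T)=0$. So the origin is asymptotically stable, and every nearby economy reaches the kink in finite time.

Adding $b\cdot(\delta x-u)$ to $\ell$ adds $b\cdot x$ to $V$ and changes no optimal path. It adds $(\delta I-G^\top)b$ to the vector $D_1\ell+G^\top D_2\ell$, which can therefore be made positive. So the positivity condition of [9, Corollary 3.2] does not by itself ensure differentiability when $n=2$.

#### 3.6.3. Assumption (LS) cannot be dropped

Let $X=[-1,1]$, impose $0\le u\le1$, and take $\ell$ close to $-\frac12(x^2+u^2)$. Let $x^*$ solve $(D_1\ell+\delta D_2\ell)(x^*,0)=0$.

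To the right of $x^*$, the constant path has a nonnegative multiplier and is optimal. There $V=\ell(x,0)/\delta$, so $V''$ is close to $-1/\delta$. On $(-\frac12,x^*)$ the unconstrained stable path is feasible. There $V''$ is close to $-\nu$, where $\nu>0$ solves $\nu(\nu+\delta)=1$.

Since $\nu<1/\delta$, the second derivative jumps at $x^*$ for all these payoffs. Nevertheless, (IS) and (SB) hold on $(-\frac12,\frac12)$.

## 4. The policy function and the Riccati equation

A change of regime generally puts a kink in the policy. One might expect this kink to be transmitted backwards to states from which the change is foreseen. The next result rules this out.

**Proposition 4.1.** *Under the hypotheses and the equivalent conditions of Theorem 3.1, the following hold.*

1. *The policy $h$ is locally Lipschitz on $U$. It is $C^1$ near every state at which the currently saturated constraints have positive multipliers.*
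2. *The number of changes of regime per unit of time is bounded, uniformly over paths from a compact subset of $U$.*
3. *Along an optimal path in $U$, the matrix $S(t)=D^2V(x(t))$ is continuous, and at strict dates*
$$\dot S=\delta S-H_{xx}-H_{xq}S-SH_{qx}-SH_{qq}S .$$

*Proof.* Part 1 follows from $h=u(\cdot,DV)$, and part 2 from Lemma 3.3. For part 3, the solutions $(\xi,p)\in E_a$ are derivatives of price paths, so $p=S\xi$. Then $\dot\xi=(H_{qx}+H_{qq}S)\xi$, so the vectors $\xi(t)$ span $\mathbb R^n$ at each date. Substituting $p=S\xi$ in $\dot p=\delta p-H_{xx}\xi-H_{xq}p$ gives the equation. □

The Hessian can thus be computed regime by regime, with no jump terms. This remains true at tangential and simultaneous switches.

## 5. Examples

### 5.1. Many capital goods with irreversible investment

Let $i_j=\dot k_j+\gamma_jk_j$ be gross investment, with depreciation rates $\gamma_j>0$. Impose $0\le i_j\le\bar\imath_j$ on the box $X=\prod_j[\underline k_j,\bar k_j]$, where $0<\gamma_j\underline k_j<\bar\imath_j$. Assumptions (A1), (LI) and (LS) hold. Condition 2 of Lemma 3.2 holds for every $\delta>0$, with $G=-\operatorname{diag}(\gamma_j)$.

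A typical payoff is $v(f(k)-\Psi(i))$, with $v'>0$, $v''\le0$, $D^2f<0$ and $D^2\Psi>0$. It belongs to $\mathcal P$ if it is smooth near $\Omega$.

On any region satisfying (IS), shadow prices are locally Lipschitz for every payoff in $\mathcal P$. For a residual set of payoffs, $V$ is $C^2$ there. This holds however the sectors stop and resume investing, and whether or not optimal paths converge.

### 5.2. Analytic models

A residual set need not contain a given parametric model. When constraints bind one at a time, analyticity can replace genericity.

**Proposition 5.1.** *Assume (A1), (A2), (LI) and (IS). Let $\ell$ and $g$ be real analytic, with at most one constraint saturated at each point of $\Omega$. If every price path over $U$ is strict at some date, then $V\in C^2(U)$.*

*Proof.* By Lemma 3.2 and Proposition 3.1, $DV$ is locally Lipschitz. Suppose that a point of its graph has infinite order. Then for some $\sigma=\{i\}$, all derivatives of $\lambda_i^\sigma$ along $F^\sigma$ vanish there.

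By analyticity, $\lambda_i^\sigma$ vanishes along the orbit of $F^\sigma$ for a short time. The other constraints remain slack, so this orbit is the price path. The set of dates at which $z\in C_\sigma$ and all these derivatives vanish is closed, and it extends to the right of each of its points. It is therefore $[0,\infty)$, contrary to the hypothesis. Hence Proposition 3.2 applies. □

On the basin of an asymptotically stable stationary point, it is enough that the stationary point be strict. For instance, take the model of Section 5.1 with one sector and analytic primitives. Its value function is $C^2$ on the basin of any such point in $\operatorname{int}X$ at which investment lies strictly between its bounds.

## 6. Concluding remarks

Inequality (14) explains the role of continuous time. A path that would violate a constraint by $\varepsilon$ does so only briefly, so the cost of respecting the constraint can be of smaller order than $\varepsilon^2$. Generically, the $n$ initial conditions can prolong the violation to a duration of order $\varepsilon^{1/n}$ and no further. In discrete time a violation lasts a full period, and this mechanism is absent.

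What remains as an obstruction is a slow bubble. Near an asymptotically stable stationary point, and for generic payoffs, it is either absent or produces an outright kink.

Our results have limits. They require smooth data and strong concavity on a compact technology, and they do not cover paths that reach the boundary of the state space. Except in Proposition 5.1 and in models where finite order can be checked directly, the $C^2$ conclusions hold for a residual set of payoffs and not for each given payoff.

## Appendix

A continuous curve $w$ in $\mathbb R^d$ is *$\eta$-straight* on an open interval in either of two cases: it vanishes identically, or it never vanishes and $w/|w|$ stays within $\eta$ of a fixed unit vector. We take $0<\eta<1$.

**Lemma A.1.** *Let $w$ be Lipschitz and $C^1$ on a bounded open interval, and let $\dot w$ be $\eta/4$-straight. Then at most $C(\eta)$ points cut the interval into pieces on which $w$ is $\eta$-straight.*

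*Proof.* We may assume $\dot w\ne0$. Parametrize the closure of the curve by arc length $r$, with $r=0$ at a point where $|w|$ takes its minimum value $d_0$. For some unit vector $e$,
$$|w(r)-w(0)-re|\le\eta|r|/4 .$$
If $|r|>4d_0/\eta$, then $|w(r)-re|\le\eta|r|/2$. So the direction of $w$ is within $\eta$ of $e$ or of $-e$, according to the sign of $r$. If $d_0>0$, the direction moves at speed at most $1/d_0$ on the remaining interval. Cut that interval into at most $8/\eta^2+1$ pieces of length at most $\eta d_0$. □

The next proof uses a block version of Pólya's factorization of linear differential operators [22].

**Lemma A.2.** *Given $d,N,b,\eta$, there are $T_0>0$ and $C$ with the following property. Let $y_0,\dots,y_N$ be absolutely continuous curves in $\mathbb R^d$ on an open interval of length at most $T_0$. Suppose that*
$$\dot y_k=y_{k+1}+\sum_{j\le k}M_{kj}(t)y_j,\qquad y_{N+1}=0,$$
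*where the $M_{kj}$ are measurable and $|M_{kj}|\le b$. Then at most $C$ points cut the interval into pieces on which $y_0$ is $\eta$-straight.*

*Proof.* Write the system as $\dot Y=MY$. Its fundamental matrix, normalized at some date $t_0$, is within $O(T_0)$ of the identity. For small $T_0$ it factors as $PS$, where $P$ is block lower triangular and $S$ is block upper triangular with identity diagonal blocks. Both factors are Lipschitz and within $O(T_0)$ of the identity.

Put $w=P^{-1}Y=SY(t_0)$. Then $\dot w=\dot SS^{-1}w$, and
$$\dot SS^{-1}=P^{-1}MP-P^{-1}\dot P .$$
The left side is strictly block upper triangular. The right side vanishes above the first block superdiagonal. Comparing the two sides gives
$$\dot w_N=0,\qquad\dot w_k=P_{kk}^{-1}P_{k+1,k+1}w_{k+1}\quad(k<N),\qquad y_0=P_{00}w_0 .$$

Let $\eta_k=8^{-k}\eta/2$. Choose $T_0$ so small that the matrices in this display change directions by at most $\eta_N$. The constant curve $w_N$ is $\eta_N$-straight. Wherever $w_{k+1}$ is $\eta_{k+1}$-straight, $\dot w_k$ is $\eta_k/4$-straight. By Lemma A.1 and descending induction, $w_0$ is $\eta/2$-straight on each of boundedly many pieces. On these pieces $y_0$ is $\eta$-straight. □

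**Proof of Lemma 3.3.** Put $s_i(z)=\lambda_i(z)-g^i(x,u(z))$. By complementarity, $\lambda_i=s_i^+$ and $g^i=s_i^-$. Thus $z$ is strict exactly when no $s_i$ vanishes. Also, $z\in C_\sigma$ exactly when $s_i\ge0$ for $i\in\sigma$ and $s_i\le0$ for $i\notin\sigma$.

*The number of nonstrict dates.* Fix $z_0\in Z$. We prove the following statement by induction on the size of $J\subset\{1,\dots,m\}$.

> There are a neighborhood $Q$ of $z_0$ and constants $T_0,C$ such that a solution in $Q$, defined on an open interval of length at most $T_0$, has at most $C$ nonstrict dates, provided that $s_i$ never vanishes on it for $i\notin J$.

The case $J=\emptyset$ is trivial. Take $Q$ so small that each $s_i$ with $s_i(z_0)\ne0$ keeps its sign on $Q$. Such indices can be removed from $J$, so we assume $s_J(z_0)=0$. Given a solution, put
$$\sigma=J\cup\{i\notin J:s_i>0\}.$$
Then $z_0\in C_\sigma$. There are finitely many choices of $\sigma$, so we may treat each separately.

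Write $s=s_J(z(t))$. Along the solution, $(u,\lambda)$ solves (6), except that $g_J=0$ is replaced by $g_J=s^-$. Apply the implicit function theorem with this right side as an additional parameter. It gives
$$F-F^\sigma=O(|s^-|),\qquad y_0:=\lambda^\sigma_J(z(t))=s^+-R(t)s^- .$$
As $Q$ shrinks, $R(t)$ tends uniformly to a matrix $R_0$. This is the $J\times J$ block of
$$\big[D_2g_\sigma(-D_{22}L)^{-1}D_2g_\sigma^\top\big]^{-1}$$
at $z_0$, so it is positive definite.

Let $\Pi(s)=s^+-R_0s^-$. For any two vectors $s$ and $s'$ we have $\Delta s^+\cdot\Delta s^-\le0$. Therefore
$$-\Delta\Pi\cdot\Delta s^-\ge\Delta s^-\cdot R_0\Delta s^- .$$
This bounds $|\Delta s^-|$, and then $|\Delta s^+|$, by a multiple of $|\Delta\Pi|$. So for some $\kappa>0$,
$$|\Pi(s)-\Pi(s')|\ge\kappa|s-s'|.\tag{15}$$
Take $\eta$ small, depending only on $R_0$, and shrink $Q$ so that $|R(t)-R_0|\le\eta$. Then $|s|$ and $|y_0|$ are comparable, and $F-F^\sigma=O(|y_0|)$.

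Put $y_k=(F^\sigma)^k\lambda_J^\sigma(z(t))$ and $Y=(y_0,\dots,y_N)$. Since $z_0$ has order at most $N$, $|Y|$ is bounded away from zero when $Q$ is small. Thus
$$\dot y_k=y_{k+1}+O(|y_0|)\quad(k<N),\qquad\dot y_N=O(|Y|).$$
This is a system of the form in Lemma A.2. So boundedly many dates cut the interval into pieces on which $y_0$ is $\eta$-straight. It cannot vanish identically on a piece, because $Y$ would then vanish too.

On each piece let $\tilde s=s/|y_0|$. By positive homogeneity, $\Pi(\tilde s)$ is within $O(\eta)$ of $y_0/|y_0|$. By (15), $\tilde s$ varies by $O(\eta)$ on the piece, while $|\tilde s|$ is bounded below. For small $\eta$, some coordinate $s_j$ therefore has no zero on the piece. The induction hypothesis for $J\setminus\{j\}$ applies there, which completes the induction.

Now take $J=\{1,\dots,m\}$ and cover $Z$ by finitely many of the neighborhoods $Q$. Since $F$ is bounded on $Z$, the interval $[0,1]$ splits into boundedly many short intervals, on each of which the solution stays in one neighborhood. This proves the first assertion.

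*The measure estimate.* Between nonstrict dates, the solution stays in a single set $C_\sigma\cap Z$ and follows $F^\sigma$. For $i\in\sigma$ let $f(t)=\lambda_i(z(t))$. By compactness, there are constants $\kappa'>0$ and $C$ with
$$\max_{k\le N}|f^{(k)}|\ge2\kappa',\qquad\max_{k\le N+1}|f^{(k)}|\le C .$$
So we can cut again into boundedly many intervals, on each of which $|f^{(k)}|\ge\kappa'$ for one fixed $k\le N$.

It suffices to consider $\varepsilon<\min\{\kappa',1\}$. If $k=0$, the set $\{|f|\le\varepsilon\}$ is empty. If $k\ge1$ and this set has measure $\beta>0$, it contains $k+1$ points at mutual distances at least $\beta/(2k)$. The divided difference of $f$ at these points equals $f^{(k)}/k!$ at some intermediate point. Hence $\kappa'\le C\varepsilon\beta^{-k}$, and $\beta\le C\varepsilon^{1/k}\le C\varepsilon^{1/N}$. □
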